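\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\LG}{\mathbb{LG}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ev}{ev}

\title{Real Pole Assignment by Symmetric Feedback:\\
Asymptotically Sharp Bounds for Dynamic Compensators
and Second Order Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

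\begin{abstract}
We consider real symmetric systems with $n$ inputs under real symmetric
feedback. For a generic transfer function of McMillan degree $\delta$ with
$\ell$ real poles, compensators of order less than $R=\ell+2\delta/n$ assign
all poles. On an open set of such systems the order must be at least
$(1-o(1))R$, as $n$ and $R$ tend to infinity. For a generic underdamped second
order system with $\nu$ degrees of freedom, static symmetric feedback of the
collocated positions, velocities and accelerations assigns all $2\nu$ poles if
$2\nu<n^2+2n$. It fails on an open set of such systems if $2\nu\ge n^2+10n+7$.
Both thresholds differ in the leading term from the count of parameters. The
lower bounds come from an inertia count for rational curves in the real
Lagrangian Grassmannian.
\end{abstract}

\section{Introduction}

For linear systems without symmetry, real pole assignment is essentially
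decided by counting parameters. A generic real system with $n$ inputs, $n$
outputs and McMillan degree $\delta$ is pole assignable by static output
feedback if $\delta<n^2$. This is Wang's theorem \cite{Wa}; see also
\cite{LK,RSW}. For larger $\delta$ one uses dynamic compensators. Brasch and
Pearson \cite{BP} showed that order $\lceil\delta/n\rceil-1$ is generically
enough, and Rosenthal and Wang \cite{RW} reduced this, for large $\delta$, to
about $\delta/(2n)$, as the count predicts. Open sets of real counterexamples
occur at the border of the count \cite{EG}.

Reciprocal networks and mechanical structures with collocated sensors and
actuators have symmetric transfer functions, and one would like the feedback to
respect this. Helmke, Rosenthal and Wang \cite{HRW} settled the static problem
over $\C$. Generic pole assignment by symmetric gains is possible exactly when
$\delta\le\binom{n+1}2$, and at equality the gains are counted by the degree of
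the Lagrangian Grassmannian. They left the real case open, and noted that it
must behave differently. Indeed, by Mahony and Helmke \cite{MH}, systems of
maximal Cauchy index need $n\ge\delta$. For symmetric compensators of order
$r$, Hillar and Sottile \cite{HS} gave the necessary condition
\begin{equation}\label{count}
r\ge \frac{\delta}{n}-\frac{n+1}{2}.
\end{equation}
For second order systems there are symmetry preserving methods which design the
input matrix together with the gains \cite{LW}, update the full coefficient
matrices \cite{La}, or solve the assignment equations numerically \cite{ER}. We
know of no earlier theorem in which real symmetric feedback through $n$ given
inputs assigns more than $O(n)$ poles of a generic second order system.

In this paper we determine the real threshold asymptotically in two problems.
The first concerns real symmetric systems of degree $\delta$ with $\ell$ real
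poles. The least order of a real symmetric compensator that suffices for a
dense set of them is
\[
(1+o(1))\Bigl(\ell+\frac{2\delta}{n}\Bigr),
\]
as $n$ and $\ell+2\delta/n$ tend to infinity. Thus a real pole costs about one
compensator state, and a nonreal pole costs $2/n$ states. Even without real
poles, and for $\delta$ much larger than $n^2$, this is twice the bound
\eqref{count}.

The second problem concerns underdamped systems
$M\ddot x+D\dot x+Kx=Bu$, $y=B^tx$, with $\nu$ degrees of freedom, under static
symmetric feedback of $y$, $\dot y$ and $\ddot y$. Here we obtain a symmetric
counterpart of Wang's theorem: generically all $2\nu$ poles can be assigned if
$2\nu<n^2+2n$. The three gains contain about $3n^2/2$ parameters, and over $\C$
all of them are effective. Over $\R$, assignment fails on an open set once
$2\nu\ge n^2+10n+7$. The number of inputs needed is therefore
$\sqrt{2\nu}+O(1)$.

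The sufficient conditions are proved by compressing the system to a single
channel, as in \cite{BP}. Symmetry forces us to use the same filter on both
sides, and the assignment equations become equations for square roots, which
are solvable at every nonreal pole. For second order systems we combine this
with the idea of perturbing a dependent compensator \cite{Wa,LK,RSW}. The lower
bounds use the compactification and nondegeneracy arguments of
\cite{BB,Ro,HRW}, together with a new ingredient. We give the system a few tall
and narrow peaks on the real axis. A count of negative eigenvalues then confines
all limits of successful compensators to boundary strata of small dimension.

The lower bounds are statements about open sets, not about every system, and we
do not determine the lower order terms. The feedback is not required to be
passive.

\section{Real symmetric and second order realizations}

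We first fix the two classes of systems. A {\em real symmetric system} of order
$\delta$ is a real triple $(E,A,B)$, where $E,A$ are symmetric
$\delta\times\delta$ matrices, $E$ is invertible and $B$ is $\delta\times n$.
Its transfer function and characteristic polynomial are
\[
G(s)=B^t(sE-A)^{-1}B,\qquad a(s)=\det(sE-A)/\det E .
\]
Every strictly proper real symmetric transfer function has a minimal
realization of this form \cite{Fu}. The product of $a$ with any minor of $G$ is
a polynomial. Open sets refer to the Euclidean topology on the system matrices,
and {\em generic} means outside a proper algebraic subset.

If the roots $z_j$ of $a$ are simple, then
\begin{equation}\label{modal}
G(s)=\sum_{j=1}^{\delta}\frac{\varepsilon_j\,b_jb_j^t}{s-z_j}.
\end{equation}
At a real pole $b_j$ is real, and $\varepsilon_j=\pm1$ is the sign of $v^tEv$
for an eigenvector $v$. At nonreal poles $\varepsilon_j=1$, and conjugate poles
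have conjugate $b_j$. The number of negative eigenvalues of $sE-A$ drops by
$\varepsilon_j$ as $s$ increases through a real pole $z_j$. For
$\delta-\ell\ge0$ even, let $\cS_{\delta,n,\ell}$ be the open set of minimal
systems with simple poles, exactly $\ell$ of them real.

For a polynomial vector $y\in\R^n[s]$ put
\[
\ev(y)=\bigl(b_j^ty(z_j)\bigr)_{j=1,\dots,\delta}.
\]
The target is the real $\delta$-dimensional space of tuples that take conjugate
values at conjugate poles. On vectors of degree less than $\mu$, the matrix of
$\ev$ consists of the first $\mu$ blocks of the controllability matrix, written
in an eigenbasis. So it is onto if $\mu$ is the controllability index.
Generically $\mu=\lceil\delta/n\rceil$, as one sees over $\C$ by taking unit
vectors for the $b_j$.

A {\em symmetric compensator of order $r$} is a real symmetric system of order
$r$, not necessarily minimal, with a real symmetric feedthrough:
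\[
F(s)=F_0+B_c^t(sE_c-A_c)^{-1}B_c .
\]
If $a_c$ is its characteristic polynomial, the closed loop polynomial is
$a\,a_c\det(I-FG)$. It is the characteristic polynomial of a symmetric pencil
with leading matrix $E\oplus E_c$. By appending decoupled states, a given $F$
can be realized with $a_c$ equal to any monic real multiple of its pole
polynomial.

A {\em second order system} consists of a real symmetric $\nu\times\nu$ matrix
$P(s)=s^2M+sD+K$ and a real $\nu\times n$ matrix $B$ of rank $n$.

\begin{defn}
The system is {\em underdamped} if $M>0$ and $P(s)>0$ for all real $s$. It is
{\em undamped} if $M>0$, $K>0$ and $D=0$.
\end{defn}

The underdamped systems form an open set which contains the undamped ones. No
sign is imposed on $D$. We apply the feedback $u=-C_2\ddot y-C_1\dot y-C_0y$
with real symmetric gains, and write $C(s)=s^2C_2+sC_1+C_0$. After a congruence
$B^t=[\,I_n\ \ 0\,]$, and we partition $P$ accordingly. For an underdamped
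system let $a=\det P_{22}/\det M_{22}$, and let $Y$ be the strictly proper part
of $P_{12}P_{22}^{-1}P_{21}$. We call $Y$ the {\em clamped part}. Taking a Schur
complement gives
\begin{equation}\label{schur}
\det(P+BCB^t)=\det M_{22}\cdot a\,\det(\tilde C-Y),
\end{equation}
where $\tilde C$ differs from $C$ by a fixed symmetric matrix polynomial of
degree at most two. The coefficient of $s^2$ in $\tilde C$ is the Schur
complement of $M_{22}$ in the closed loop mass matrix.

The polynomial $a$ has degree $2(\nu-n)$ and no real roots. If its roots are
simple, then $Y$ has the form \eqref{modal} with $b_j=P_{12}(z_j)v_j$, where
$v_jv_j^t$ is the residue of $P_{22}^{-1}$ at $z_j$. Locally, $z_j$ and $b_j$
can be chosen to depend continuously on the system.

\begin{prop}\label{realize}
Every $Y$ of the form \eqref{modal} without real poles is the clamped part of
an underdamped system. If all poles lie in the open left half plane, one can
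take $M,D,K>0$. If $Y=\sum u_ju_j^t/(s^2+\omega_j^2)$ with real $u_j$ and
$\omega_j>0$, one can take the system undamped.
\end{prop}

\begin{proof}
For each pole $z_j$ in the upper half plane put $p_j=(s-z_j)(s-\bar z_j)$. Let
$q_j$ be the real vector of degree at most one with
$q_j(z_j)=\sqrt{p_j'(z_j)}\,b_j$. Take $P_{22}=\diag(p_j)$, take the $q_j$ as
the columns of $P_{12}$, and put $P_{11}=\kappa(s^2+s+1)I$ with $\kappa$ large.
In the last case take $q_j=u_j$ and $P_{11}=\kappa(s^2+1)I$.
\end{proof}

\section{Main results}

The two assignment problems can now be stated precisely.

\begin{prob}\label{prob1}
Let a real symmetric system of order $\delta$ be given. Is every monic real
polynomial of degree $\delta+r$ the closed loop polynomial for some symmetric
compensator of order $r$?
\end{prob}

\begin{prob}\label{prob2}
Let an underdamped system be given. Is every monic real polynomial of degree
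$2\nu$ a constant multiple of $\det(P+BCB^t)$ for some real symmetric $C(s)$ of
degree at most two?
\end{prob}

If the answer is yes, we call the system {\em assignable with order $r$} in the
first case, and {\em assignable} in the second. For Problem~\ref{prob2} we need
a rank condition. Put
\[
\xi(s)=(1,s,\dots,s^{n-1})^t,\qquad
Z(s)=\begin{bmatrix}s&-1&&\\&\ddots&\ddots&\\&&s&-1\end{bmatrix}
\in\R[s]^{(n-1)\times n}.
\]
Then $Z\xi=0$, and $\adj(Z^tZ)=\xi\xi^t$ by the Cauchy--Binet formula. The
vectors of degree less than $n$ are the vectors $T\xi$ with
$T\in\R^{n\times n}$.

\begin{defn}
An underdamped system is {\em regular} if $a$ has simple roots, the map
$T\mapsto\ev(T\xi)$ formed with the clamped part is onto, and the kernel of
this map contains an invertible matrix.
\end{defn}

\begin{lem}\label{regular}
A generic underdamped system is regular if $2\nu<n^2+2n$. A generic undamped
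system is regular if $\nu<\binom{n+1}2$.
\end{lem}

\begin{proof}
When $a$ has simple roots, $\ev$ is equivalent to the map
$y\mapsto P_{21}y$ modulo $P_{22}\R^{\nu-n}[s]$, whose matrix is rational in
the system data. Hence regularity is a Zariski open condition, and one example
in each class is enough. By Proposition~\ref{realize} we may prescribe $Y$. Put
$m=2(\nu-n)$.

In the first case $m\le n^2-1$. On complex vectors of degree less than $n$
consider the functionals $y\mapsto\alpha^tZ(z)y(z)$, where $z\in\C$ and
$\alpha\in\C^{n-1}$. Their common kernel is $\C\xi$, so they span a space of
dimension $n^2-1$. Thus $m$ of them with generic parameters $(z_j,\alpha_j)$
are independent. The tuples made of conjugate pairs are Zariski dense. We can
therefore choose such a tuple with distinct nonreal $z_j$, and put
$b_j=Z(z_j)^t\alpha_j$. Then $\ev$ is onto and $\ev(\xi)=0$.

In the second case $n\ge2$ and $\nu-n\le\binom n2-1$. Write
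$y(s)=y_e(s^2)+sy_o(s^2)$, and likewise for $\xi$. Put $k=\lfloor n/2\rfloor$.
On real vectors $v$ of degree less than $k$ consider the functionals
$v\mapsto u^tv(\zeta)$, where $\zeta<0$ and $u$ is orthogonal to $\xi_e(\zeta)$
and $\xi_o(\zeta)$. Their common kernel is spanned by $\xi_e,\xi_o$ if $n$ is
even, and by $\xi_o$ if $n$ is odd. So their span has dimension $nk-2$ or
$nk-1$ respectively, which is at least $\binom n2-1$. Choose $\nu-n$
independent ones, with parameters $(u_j,-\omega_j^2)$. After a perturbation the
$\omega_j>0$ are distinct. For $Y=\sum u_ju_j^t/(s^2+\omega_j^2)$, the
component of $\ev(y)$ at $i\omega_j$ is a nonzero multiple of
\[
u_j^ty_e(-\omega_j^2)+i\omega_j\,u_j^ty_o(-\omega_j^2).
\]
Again $\ev$ is onto and $\ev(\xi)=0$.
\end{proof}

\begin{thm}\label{suff}
\begin{itemize}
\item[(1)] A minimal real symmetric system with controllability index $\mu$ and
$\ell$ real poles, counted with multiplicity, is assignable with every order
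$r\ge2(\mu-1)+\max(\ell-1,0)$.
\item[(2)] A regular underdamped system is assignable, and the closed loop mass
matrix can be taken positive definite. In particular this holds for a generic
underdamped system if $2\nu<n^2+2n$, and for a generic undamped system if
$\nu<\binom{n+1}2$.
\end{itemize}
\end{thm}

\begin{proof}
(1) The graph of $G(s)$ is a curve in the Lagrangian Grassmannian $\LG(n)$. The
closed loop polynomial for a static gain $F_0$ describes its intersection with
a Schubert hypersurface \cite{HRW}. By Kleiman's theorem \cite{Kl}, a general
translate of this hypersurface under the symplectic group meets the
parametrized curve transversally. Hence there are arbitrarily small real
symmetric $F_0$ that make the poles simple. Such a gain does not change $\mu$
or increase $\ell$, and it can be added to the compensator afterwards. So we
may assume \eqref{modal}.

Let $\varphi$ be monic of degree $\delta+r$. Choose a real polynomial $d$ of
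degree at most $\max(\ell-1,0)$, not vanishing at any pole, such that the
numbers
\[
\alpha_j=-\frac{\varphi(z_j)}{\varepsilon_j\,d(z_j)\,a'(z_j)}
\]
are nonnegative at the real poles. The $\alpha_j$ have square roots that are
real at real poles and conjugate at conjugate poles. Thus there is
$y\in\R^n[s]$ of degree less than $\mu$ with $(b_j^ty(z_j))^2=\alpha_j$ for all
$j$. The polynomial $d\,a\,y^tGy$ has degree less than $\delta+r$ and equals
$-\varphi$ at each $z_j$. Hence
\[
\varphi+d\,a\,y^tGy=a\,a_c
\]
with $a_c$ real and monic of degree $r$. The matrix $F=d\,yy^t/a_c$ is real,
symmetric and proper. It has rank at most one, so its pole polynomial divides
$a_c$. Finally $a\,a_c\det(I-FG)=a\,a_c-d\,a\,y^tGy=\varphi$.

(2) Identify the target of $\ev$ with $\C^{\nu-n}$, using the poles in the
upper half plane. By regularity there is a real affine map
$\beta\mapsto T(\beta)$ with $\ev(T(\beta)\xi)=\beta$ and $T(0)$ invertible.
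Choose also a linear map $p\mapsto H(p)$, from real polynomials of degree at
most $2n$ to symmetric matrices of degree at most two, with $\xi^tH(p)\xi=p$.
For $\eta>0$ and $\beta$ near $0$ we use the gain
\[
\tilde C=T^{-t}\bigl(\eta^{-1}Z^tZ+H\bigr)T^{-1},
\qquad T=T(\beta),\quad H=H(p).
\]
By \eqref{schur} its closed loop determinant is a positive multiple of
\[
\Phi_\eta(\beta,p)=\eta^{-1}a\,\det\bigl(Z^tZ+\eta(H-T^tYT)\bigr).
\]
This is a map between real vector spaces of dimension $2\nu+1$. Since
$\det Z^tZ=0$, it is polynomial in $\eta$, and
\[
\Phi_0(\beta,p)=a\,p-a\,y^tYy,\qquad y=T(\beta)\xi .
\]
As coordinates of a polynomial of degree at most $2\nu$, take its values at the
poles $z_j$ in the upper half plane and its quotient on division by $a$. Then
\[
\Phi_0(\beta,p)=\Bigl(\bigl(-a'(z_j)\beta_j^2\bigr)_j,\ p-q(\beta)\Bigr)
\]
for a real polynomial map $q$. So $\Phi_0$ has the single zero $(0,q(0))$, of
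local degree $\pm2^{\nu-n}$.

Fix a closed ball $U$ about this zero on which $T$ is invertible. For small
$\eta>0$ the Brouwer degree of $\Phi_\eta$ on $U$ over $0$ is still nonzero.
Hence $\Phi_\eta(U)$ contains a neighbourhood of $0$, and so it contains a
positive multiple of every monic polynomial of degree $2\nu$. For such a
solution the leading coefficient of $\tilde C$ has positive determinant. If
$\eta$ is small it also has at least $n-1$ positive eigenvalues, uniformly on
$U$. It is therefore positive definite, and so is the closed loop mass matrix.
\end{proof}

The next theorem shows that these constructions cannot be improved in the
leading term. In it $\Delta$ is any open disc centred on the real axis, and
\[
R=\ell+\frac{2\delta}{n},\qquad Q=\sqrt{R+\frac{R^2}{n}} .
\]

\begin{thm}\label{main}
\begin{itemize}
\item[(1)] If $r\le R-10Q-11$, there is a nonempty open subset of
$\cS_{\delta,n,\ell}$ on which no system is assignable with order $r$. If
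moreover $\delta\ge\ell+2n$, it can be chosen so that every symmetric
compensator of order $r$ leaves a closed loop pole in $\Delta$.
\item[(2)] If $2\nu\ge n^2+10n+7$, there is a nonempty open set of underdamped
systems for which $\det(P+BCB^t)$ has a zero in $\Delta$ for every real
symmetric $C(s)$ of degree at most two. If $\Delta$ lies in the left half
plane, these systems can be taken with $M,D,K>0$.
\end{itemize}
\end{thm}

With $\Delta$ in the right half plane we obtain open sets of systems that
cannot even be stabilized. Let $r_*$ be the least order with which a dense
subset of $\cS_{\delta,n,\ell}$ is assignable. Let $n_*$ be the least $n$ for
which a dense set of underdamped systems with $\nu$ degrees of freedom is
assignable. Theorems~\ref{suff} and~\ref{main} give:

\begin{cor}
One has
\[
R-10Q-11<r_*<R,\qquad \sqrt{2\nu}-5<n_*<\sqrt{2\nu+2}.
\]
In particular $r_*/R\to1$ whenever $n\to\infty$ and $R\to\infty$.
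\end{cor}

Both parts of Theorem~\ref{main} will follow from a single statement,
Proposition~\ref{obstruction}. We begin by putting the two kinds of feedback in
a common form. Let $X$ be a variable symmetric $n\times n$ matrix and let
$e\in\{0,1\}$. Give $s$ the weight $1$ and the entries of $X$ the weight $2e$.

\begin{defn}
A {\em termination of type $(e,r)$} is a real symmetric polynomial matrix
$S(s)$, of size at least $n$, such that
\[
\chi_S(s,X)=\det\bigl(S(s)-0\oplus X\bigr)
\]
has weighted degree at most $r$. For a real symmetric system with transfer
function $Y$ and characteristic polynomial $a$, the {\em closed loop
polynomial} is $a(s)\chi_S(s,Y(s))$.
\end{defn}

By \eqref{schur}, the gain $\tilde C$ is a termination of type $(1,2n)$. A
compensator of order $r$ gives the termination
\[
S=\begin{bmatrix}sE_c-A_c&B_c&0\\B_c^t&-F_0&I\\0&I&0\end{bmatrix},
\qquad \chi_S=\det(sE_c-A_c)\det(FX-I),
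\]
of type $(0,r)$. In both cases the closed loop polynomial is the earlier one,
up to a nonzero constant.

Next we compactify. Let $\cK$ be the closure of the set of polynomials
$X\mapsto\lambda\det(C-X)$, with $\lambda\in\C$ and $C$ constant, complex and
symmetric. Its elements are linear combinations of minors of $X$, and it is the
affine cone over $\LG(n)$ in the Pl\"ucker embedding. Every Lagrangian subspace
has the form
\[
\{(W\alpha,u):\ W^tu=\Gamma\alpha\},
\]
where $W$ is $n\times\rho$ of rank $\rho$, $0\le\rho\le n$, and $\Gamma$ is
symmetric. The corresponding line of $\cK$ is spanned by $\det(\Gamma-W^tXW)$.
By a Schur complement and continuity, $\chi_S(s,\cdot)\in\cK$ for all $s$.

Let $\cF$ be the projective variety of nonzero complex polynomials $\chi(s,X)$,
up to scalars, that have weighted degree at most $r$ and satisfy
$\chi(s,\cdot)\in\cK$ for all $s$. Applying the description above over the
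field $\C(s)$, we can write each $\chi\in\cF$ as
\begin{equation}\label{form}
\chi(s,X)=\gamma(s)\det\bigl(\Gamma(s)-W(s)^tXW(s)\bigr),
\end{equation}
with $\gamma$ and $\Gamma=\Gamma^t$ rational. We take $W$ to be a minimal
polynomial basis \cite{Fo}. This means that $W(s)$ has rank $\rho$ for every
$s\in\C$, and that its matrix of leading column coefficients has rank $\rho$.
Let $w_1,\dots,w_\rho$ be the column degrees and $w$ their sum. If $\chi$ is
real, then $\gamma,\Gamma,W$ can be taken real. The pair $(\rho,w)$ divides
$\cF$ into finitely many constructible sets $\cF_{\rho,w}$. Put
\begin{align}
g&=r-2w-2e\rho,\label{g}\\
f(\rho,w)&=nw+\rho(n-\rho)+(\rho+1)(w+g)+(2e+1)\tbinom{\rho+1}2.\label{f}
\end{align}

\begin{lem}\label{dimension}
In \eqref{form}, $\gamma$ is a polynomial of degree at most $g$, and it is
divisible by the pole polynomial of the strictly proper part of $\Gamma$.
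Moreover $\dim\cF_{\rho,w}\le f(\rho,w)$.
\end{lem}

\begin{proof}
The case $\rho=0$ is clear, so let $\rho\ge1$. The part of $\chi$ of degree
$\rho$ in $X$ is $\pm\gamma\det(W^tXW)$. For suitable $X$ the determinant is
nonzero at any given $s$, so $\gamma$ is a polynomial. For generic $X$ the
determinant has degree $2w$ in $s$, so $\deg\gamma\le g$.

Let $V$ be a polynomial left inverse of $W$. For every constant symmetric $X'$,
\[
\gamma\det(\Gamma-X')=\chi(s,V^tX'V)
\]
is a polynomial. Given a finite pole of $\Gamma$, choose $X'$ with graph
transversal to the limit of the graph of $\Gamma$ at that pole. The pole order
of $\det(\Gamma-X')$ is then the largest pole order of a minor of $\Gamma$,
which is the local McMillan degree. This proves the divisibility.

For the dimension count we may assume $\deg\gamma=g$. Indeed, the substitution
$\chi\mapsto s^r\chi(s_0+1/s,s^{-2e}X)$ is a linear automorphism that preserves
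$\cF_{\rho,w}$ and replaces $\gamma$ by $s^g\gamma(s_0+1/s)$, and
$\gamma(s_0)\ne0$ for some $s_0\in\{0,\dots,r\}$.

Write $W=\hat W\Lambda$ with $\Lambda=\diag(s^{w_i})$, so that $\hat W(\infty)$
has rank $\rho$. The part of $\chi$ of degree $\rho-1$ in $X$ is
\[
\pm\,\gamma\,s^{2w}\,
\tr\bigl(\adj(\hat W^tX\hat W)\,\Lambda^{-1}\Gamma\Lambda^{-1}\bigr),
\]
and its degree in $s$ is at most $g+2w+2e$. Adjugates of symmetric matrices
span all symmetric matrices. Hence $\Gamma_{ij}=O(s^{w_i+w_j+2e})$ at infinity.

The column span of $W$ is a rational curve of degree $w$ in a Grassmannian, and
depends on at most $nw+\rho(n-\rho)$ parameters \cite{Ro}. Fix it, together
with a basis $W$. The polynomial part of $\Gamma$ has at most
\[
\sum_{i\le j}(w_i+w_j+2e+1)=(\rho+1)w+(2e+1)\tbinom{\rho+1}2
\]
coefficients. The strictly proper part has some McMillan degree $k\le g$, and
depends on $(\rho+1)k$ parameters \cite[Section 2]{HRW}. The remaining roots of
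$\gamma$ contribute $g-k\le(\rho+1)(g-k)$. The sum is at most $f(\rho,w)$.
\end{proof}

We use the following theorem of Waterhouse \cite{Wh}; see also
\cite[Section 5]{DDD}. {\em Among all pairs $(E,A)$ of complex symmetric
$k\times k$ matrices, those with $\det(sE-A)\equiv0$ form an algebraic set of
codimension $k+1$.}

\begin{lem}\label{nondeg}
Let $\rho\ge1$, $g\ge0$ and $m\ge\rho+f(\rho,w)$. Then the transfer function
$Y$ of a generic symmetric system of order $m$ satisfies
$\chi(s,Y(s))\not\equiv0$ for all $\chi\in\cF_{\rho,w}$.
\end{lem}

\begin{proof}
Fix $\chi$. Let $\cZ$ be the set of all complex triples $(E,A,B)$ of order $m$,
with $E,A$ symmetric, such that
\begin{equation}\label{border}
\det\begin{bmatrix}sE-A&BW(s)\\W(s)^tB^t&\Gamma(s)\end{bmatrix}\equiv0 .
\end{equation}
For invertible $E$ this says that $\chi(s,Y(s))\equiv0$. We claim that $\cZ$
has codimension at least $m-\rho+1$.

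Let $\cZ_\lambda$ be the cone defined by \eqref{border} with $\Gamma$ replaced
by $0$ and $W(s)$ by $W(\lambda s)$. Homogenizing \eqref{border} to degree
$m+\rho$ in $(E,A,B)$ shows that the points at infinity of $\cZ$ lie in the
projectivization of $\cZ_1$. So $\dim\cZ\le\dim\cZ_1$. For $\lambda\ne0$,
rescaling $E$ identifies $\cZ_\lambda$ with $\cZ_1$. Fibre dimension is upper
semicontinuous in projective families, so $\dim\cZ_1\le\dim\cZ_0$.

At a point of $\cZ_0$ there are two possibilities. The matrix $BW(0)$ may have
rank less than $\rho$, a condition of codimension $m-\rho+1$. Otherwise the
form $sE-A$ is singular for all $s$ on the kernel of $W(0)^tB^t$, which has
dimension $m-\rho$. By Waterhouse's theorem this also has codimension
$m-\rho+1$. The claim follows.

Since $m-\rho+1>\dim\cF_{\rho,w}$, the union of the sets $\cZ$ over all
$\chi\in\cF_{\rho,w}$ lies in a proper algebraic subset.
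\end{proof}

The last two lemmas hold over $\C$. Reality enters in the next result, which
shows that only some of the strata $\cF_{\rho,w}$ matter.

\begin{prop}\label{obstruction}
Fix $e,r$, integers $h\ge1$ and $\ell\ge0$, and an even $m\ge0$. Call a pair of
integers $(\rho,w)$ with $1\le\rho\le n$ and $w\ge0$ {\em admissible} if
\begin{equation}\label{adm}
r-2w-2e\rho\ \ge\ h\rho+\max(\ell-\rho,0).
\end{equation}
Suppose that $m\ge\rho+f(\rho,w)$ for all admissible pairs, and put
$\delta=m+2hn+\ell$. Then there is a nonempty open set of systems in
$\cS_{\delta,n,\ell}$, with all poles in $\Delta$, for which the closed loop
polynomial of every termination of type $(e,r)$ has a zero in $\Delta$.
\end{prop}

\begin{proof}
Choose a real symmetric system of order $m$ whose poles are nonreal and lie in
$\Delta$, and which satisfies the conclusion of Lemma~\ref{nondeg} for all
admissible pairs. Denote its transfer function by $Y_0$ and its characteristic
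polynomial by $a_0$. Fix real points
$\sigma_1<\dots<\sigma_h<x_1<\dots<x_\ell$ in $\Delta$. For small $\eta>0$
consider
\begin{equation}\label{peaks}
Y_0(s)+\sum_{i=1}^h\frac{\eta\,(s-\sigma_i)}{(s-\sigma_i)^2+\eta^4}\,I_n
+\sum_{j=1}^{\ell}\frac{\eta\,bb^t}{s-x_j},
\end{equation}
where $b$ is a real unit vector. This has a real symmetric realization of order
$\delta$. At $s=\sigma_i\pm\eta^2$ the $i$th term of the first sum equals
$\pm(2\eta)^{-1}I_n$. Generic nearby systems belong to $\cS_{\delta,n,\ell}$
and have their poles in $\Delta$.

Suppose the proposition is false. Then arbitrarily close to \eqref{peaks} there
are systems admitting a closed loop polynomial without zeros in $\Delta$.
Letting $\eta\to0$, we obtain such systems $(E_k,A_k,B_k)$, with transfer
functions $Y_k$, characteristic polynomials $a_k$ and terminations $S_k$, for
which the following hold.
\begin{itemize}
\item[(a)] $Y_k\to Y_0$ away from the $\sigma_i$, the $x_j$ and the poles of
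$Y_0$. Also $a_k\to\pi a_0$, where $\pi=\prod(s-\sigma_i)^{2n}\prod(s-x_j)$.
\item[(b)] There are real points $s_{ik}^\pm\to\sigma_i$ at which the least
eigenvalue of $\pm Y_k(s_{ik}^\pm)$ tends to $+\infty$.
\item[(c)] The real poles of $Y_k$ tend to $x_1,\dots,x_\ell$ and have sign
$\varepsilon_j=+1$.
\end{itemize}

After scaling and passing to a subsequence, $\chi_k=\chi_{S_k}$ converges to a
real $\chi\ne0$ in some $\cF_{\rho,w}$. The closed loop polynomials have
bounded degree. By (a) they converge to the product of $\pi$ and the polynomial
$a_0\chi(s,Y_0)$. This limit vanishes at $\sigma_1\in\Delta$, so by Hurwitz's
theorem it is identically zero. Hence $\rho\ge1$, and by the choice of $Y_0$
the pair $(\rho,w)$ is not admissible. We obtain a contradiction by proving
\eqref{adm}.

Write $\chi$ in the form \eqref{form} with real data. Choose real points of
$\Delta$ with
\[
t_0<\sigma_1<t_1<\dots<\sigma_h<t_h<x_1<\dots<x_\ell<t_{h+1}
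\]
and $\gamma(t_i)\ne0$. Then $\Gamma(t_i)$ is finite by Lemma~\ref{dimension}.
Put $\theta=(1+s^2)^e$. As $\tau\to\infty$,
\[
(\mp\tau)^{-\rho}\,\chi(s,\pm\tau\theta I)\ \longrightarrow\
\gamma\,\theta^\rho\det(W^tW).
\]
The real roots of the limit are those of $\gamma$, so there are at most $g$ of
them, counted with multiplicity. We can therefore fix $\tau$ so large that each
of the two polynomials $\chi(s,\pm\tau\theta I)$ has at most $g$ roots in some
complex neighbourhood of $[t_0,t_{h+1}]$. We also require that, at each $t_i$,
the eigenvalues of $Y_0$ and the $\rho$ roots $x$ of $\det(\Gamma-xW^tW)$ lie
in $(-\tau\theta,\tau\theta)$.

Now take $k$ large. For real $s$ and $X$, let $N(s,X)$ be the number of
negative eigenvalues of $S_k(s)-0\oplus X$. It is nondecreasing in $X$. Put
\[
N^\pm(s)=N(s,\pm\tau\theta(s)I),\qquad N^0(s)=N(s,Y_k(s)).
\]
These functions have four properties.

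First, $\chi_k(s,\pm\tau\theta I)$ has at most $g$ roots in $[t_0,t_{h+1}]$,
and none at the $t_i$. The nullity of a polynomial matrix at a point is at most
the order of vanishing of its determinant. So the total variation of $N^\pm$
along any increasing sequence of points of this interval that avoids those
roots is at most $g$.

Second,
\begin{equation}\label{gap}
N^+(t_i)-N^-(t_i)=\rho,\qquad N^-(t_i)\le N^0(t_i)\le N^+(t_i).
\end{equation}
The inequalities follow from (a). For the equality, consider the regular pencil
$S_k(t_i)-x(0\oplus I)$ in the variable $x$. The semidefinite form $0\oplus I$
is definite on its kernel at each root, since otherwise the pencil would be
singular. So all roots are real, and at each root the negative index grows by
the multiplicity. Since $\chi_k\to\chi$, exactly $\rho$ roots satisfy
$|x|<\tau\theta(t_i)$.

Third, $N^0$ has a constant value $N_0$ on $[t_0,t_h]$, and
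$N^0(t_{h+1})=N_0+\ell$. To see this, note that the determinant of
\[
\begin{bmatrix}sE_k-A_k&[\,0\ \ B_k\,]\\ [\,0\ \ B_k\,]^t&S_k(s)\end{bmatrix}
\]
is a nonzero multiple of the closed loop polynomial. Its negative index is thus
constant on $\Delta\cap\R$. This index is the sum of $N^0(s)$ and the negative
index of $sE_k-A_k$. By (c), the latter drops by one at each real pole.

Fourth, (b) gives $N^+(s_{ik}^+)\le N_0\le N^-(s_{ik}^-)$. By moving the points
$s_{ik}^\pm$ slightly, we may assume that they avoid the roots mentioned above.

Follow $N^+$ along $t_0,s_{1k}^+,t_1,\dots,s_{hk}^+,t_h,t_{h+1}$, and follow
$N^-$ along the same sequence with $s_{ik}^-$ in place of $s_{ik}^+$. For
$1\le i\le h$ the two variations on $[t_{i-1},t_i]$ add up to at least
\[
\sum_{j\in\{i-1,\,i\}}
\Bigl(\bigl(N^+(t_j)-N_0\bigr)+\bigl(N_0-N^-(t_j)\bigr)\Bigr)=2\rho .
\]
By \eqref{gap}, $N^++N^-$ is at most $2N_0+\rho$ at $t_h$, and at least
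$2N_0+2\ell-\rho$ at $t_{h+1}$. So the last interval contributes at least
$2\max(\ell-\rho,0)$. Altogether $2g\ge2h\rho+2\max(\ell-\rho,0)$, which is
\eqref{adm}.
\end{proof}

It remains to choose the number $h$ of peaks.

\begin{proof}[Proof of Theorem~\ref{main}]
(1) Here $e=0$. Suppose first that $r\le\ell-2$. On the open set where all real
poles have sign $+1$, the matrix $E$ has signature $\ell$. Then $E\oplus E_c$
has signature at least $2$, so every closed loop polynomial has at least two
real roots, and the system is not assignable. If $\delta\ge\ell+2n$, we apply
Proposition~\ref{obstruction} with $h=1$ instead. There are no admissible
pairs, because \eqref{adm} would give $r\ge\ell$.

Now let $r\ge\ell-1$. Take $h=\lceil Q\rceil+1$ and $m=\delta-\ell-2hn$, which
is even. An admissible pair satisfies $2w+Q\rho\le r-\ell$. Hence
$w\le(r-\ell)/2$ and
\[
\rho(n+r)\le R(n+R)/Q=nQ .
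\]
Since $\rho+\binom{\rho+1}2-\rho^2\le1$, formula \eqref{f} gives
\[
\rho+f(\rho,w)\le nw+\rho(n+r)+r+1\le\frac n2(r-\ell)+nQ+r+1 .
\]
On the other hand, the hypothesis on $r$ yields
\[
\delta=\frac n2(R-\ell)\ge\frac n2(r-\ell+1)+5nQ+5n .
\]
Using $2hn\le2nQ+4n$ and $\ell,r\le R\le nQ$, we get
\[
m\ge\frac n2(r-\ell+1)+nQ+r+n .
\]
So $m\ge0$, and $m\ge\rho+f(\rho,w)$ for all admissible pairs.
Proposition~\ref{obstruction} applies.

(2) Take $e=1$, $r=2n$, $\ell=0$, $h=4$ and $m=2\nu-10n\ge n^2+7$. Then
$m+2hn=2(\nu-n)$. Admissibility means $w\le n-3\rho$, so that
$1\le\rho\le n/3$. The coefficient of $w$ in $f$ is $n-\rho-1\ge0$. Therefore
\[
\rho+f(\rho,w)\le\rho+f(\rho,n-3\rho)
=n^2+n-n\rho+\tfrac32\rho^2+\tfrac72\rho .
\]
The right side is convex in $\rho$. It equals $n^2+5$ at $\rho=1$, and
$n^2+n(13-n)/6\le n^2+7$ at $\rho=n/3$. Proposition~\ref{obstruction} now gives
an open subset of $\cS_{2(\nu-n),n,0}$. By Proposition~\ref{realize}, any
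transfer function from this set is the clamped part of an underdamped system,
with $M,D,K>0$ if $\Delta$ lies in the left half plane. All nearby second order
systems have nearby $z_j$ and $b_j$, so their clamped parts also come from this
set. The assertion follows from \eqref{schur}.
\end{proof}

\begin{rem}
The failure in Theorem~\ref{main}(2) is a real phenomenon. If
$2\binom{n+1}2\le2\nu\le3\binom{n+1}2$, then for a generic system complex
symmetric gains assign a generic polynomial. By the dominant morphism theorem
and Proposition~\ref{realize}, it is enough to find one complex pair
$(\tilde C,Y)$ at which the roots of \eqref{schur} depend submersively on
$\tilde C$.

Take generic $(\lambda_i,v_i)\in\C\times\C^n$, $1\le i\le2\nu$. The tuples
$(1,\lambda_i,\lambda_i^2)\otimes v_iv_i^t$ are independent, and the tuples
$(1,\lambda_i)\otimes v_iv_i^t$ span all pairs of symmetric matrices. Choose
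$\kappa_i\ne0$ with $\sum\kappa_iv_iv_i^t=0$ and
$\sum\kappa_i\lambda_iv_iv_i^t$ invertible. The inverse of
$\sum\kappa_iv_iv_i^t/(s-\lambda_i)$ is then $\tilde C-Y$, with $\tilde C$
quadratic and $Y$ strictly proper of McMillan degree $2(\nu-n)$. The closed
loop poles are the $\lambda_i$. Their derivatives in a direction $C(s)$ are
$-\kappa_iv_i^tC(\lambda_i)v_i$, and these functionals are independent.
\end{rem}

\begin{rem}
The acceleration gain is needed in Theorem~\ref{suff}(2). If $C_2=0$ is
imposed, assignment fails on an open set of underdamped systems as soon as
$\nu\ge2n$. Take $Y=\sum u_ju_j^t/(s^2+\omega_j^2)$, with distinct $\omega_j>0$
and with the $u_j$ spanning $\R^n$. Realize it as in
Proposition~\ref{realize}, but with $P_{11}=(\eta s^2+\kappa)I$.

Suppose that $(s^2+1)^\nu$ could be assigned on a dense set. Letting
$\eta\to0$ we would get $Y_k\to Y$ and $\tilde C_k=s^2M_k+sD_k+K_k$, with
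$0<M_k\to0$ and $\tilde C_k>Y_k$ on $\R$. Then $K_k$ is bounded below by a
positive definite matrix, and $\tilde C_k(\pm L)>0$ for each fixed $L$ and
large $k$. Hence $K_k^{-1/2}\tilde C_kK_k^{-1/2}\to I$. Along a subsequence,
$a_k\det(\tilde C_k-Y_k)/\det K_k$ therefore tends to a monic polynomial of
degree $2(\nu-n)$. This is impossible for constant multiples of $(s^2+1)^\nu$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BP} F.~M. Brasch and J.~B. Pearson.
Pole placement using dynamic compensators.
{\em IEEE Trans. Automat. Control}, 15:34--43, 1970.

\bibitem{BB} R.~W. Brockett and C.~I. Byrnes.
Multivariable Nyquist criteria, root loci, and pole placement: a geometric
viewpoint. {\em IEEE Trans. Automat. Control}, 26:271--284, 1981.

\bibitem{DDD} F.~De Ter\'an, A.~Dmytryshyn and F.~M. Dopico.
Generic symmetric matrix pencils with bounded rank.
{\em J. Spectr. Theory}, 10:905--926, 2020.

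\bibitem{ER} S.~Elhay and Y.~M. Ram.
Quadratic pencil pole assignment by affine sums.
{\em ANZIAM J.}, 45:C592--C603, 2004.

\bibitem{EG} A.~Eremenko and A.~Gabrielov.
Counterexamples to pole placement by static output feedback.
{\em Linear Algebra Appl.}, 351/352:211--218, 2002.

\bibitem{Fo} G.~D. Forney.
Minimal bases of rational vector spaces, with applications to multivariable
linear systems. {\em SIAM J. Control}, 13:493--520, 1975.

\bibitem{Fu} P.~A. Fuhrmann.
On symmetric rational transfer functions.
{\em Linear Algebra Appl.}, 50:167--250, 1983.

\bibitem{HRW} U.~Helmke, J.~Rosenthal and X.~Wang.
Output feedback pole assignment for transfer functions with symmetries.
{\em SIAM J. Control Optim.}, 45:1898--1914, 2006.

\bibitem{HS} C.~J. Hillar and F.~Sottile.
Complex static skew-symmetric output feedback control. arXiv:1111.3501.

\bibitem{Kl} S.~L. Kleiman.
The transversality of a general translate.
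{\em Compositio Math.}, 28:287--297, 1974.

\bibitem{La} P.~Lancaster.
Model-updating for symmetric quadratic eigenvalue problems.
MIMS EPrint 2006.407, University of Manchester, 2006.

\bibitem{LK} J.~Leventides and N.~Karcanias.
Global asymptotic linearisation of the pole placement map: a closed-form
solution for the constant output feedback problem.
{\em Automatica}, 31:1303--1309, 1995.

\bibitem{LW} W.-W. Lin and J.-N. Wang.
Partial pole assignment for the quadratic pencil by output feedback control
with feedback designs. {\em Numer. Linear Algebra Appl.}, 12:967--979, 2005.

\bibitem{MH} R.~Mahony and U.~Helmke.
System assignment and pole placement for symmetric realisations.
{\em J. Math. Systems Estim. Control}, 8:321--352, 1998.

\bibitem{Ro} J.~Rosenthal.
On dynamic feedback compensation and compactification of systems.
{\em SIAM J. Control Optim.}, 32:279--296, 1994.

\bibitem{RSW} J.~Rosenthal, J.~M. Schumacher and J.~C. Willems.
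Generic eigenvalue assignment by memoryless real output feedback.
{\em Systems Control Lett.}, 26:253--260, 1995.

\bibitem{RW} J.~Rosenthal and X.~Wang.
Output feedback pole placement with dynamic compensators.
{\em IEEE Trans. Automat. Control}, 41:830--843, 1996.

\bibitem{Wa} X.~Wang.
Pole placement by static output feedback.
{\em J. Math. Systems Estim. Control}, 2:205--218, 1992.

\bibitem{Wh} W.~C. Waterhouse.
The codimension of singular matrix pairs.
{\em Linear Algebra Appl.}, 57:227--245, 1984.

\end{thebibliography}
\end{document}
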